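# A Three-Policy Inequality for Feasible Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning (RL) seeks the highest return that can be earned without violating a state constraint. Feasible policy iteration (FPI), due to Yang et al., solves this problem with monotonic improvement and geometric convergence. The existing proof compares FPI with value iteration, which requires an optimality theory for Bellman operators that change with the feasible region. In this paper, we give a short proof that uses no Bellman optimality operator or equation. It rests on one inequality relating the current policy, its update, and an arbitrary competitor. Choosing the current policy as the competitor gives monotonic improvement. Leaving the competitor free then gives the convergence theorem, with its original assumptions and constants.

## I. Introduction

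Many control tasks addressed by RL carry constraints that must hold at every time step. A policy for such a task is useful only in its feasible region, the set of initial states from which it stays safe forever. An algorithm must therefore enlarge this region while raising the return inside it.

Policy iteration (PI) [2] handles the return alone. Yang et al. [1] extend it to FPI, which is greedy for reward inside the current feasible region and greedy for a feasibility function outside it. Their main result [1, Theorem V.2] has two parts. The feasibility function approaches its optimum at rate $\gamma^k$, where $\gamma$ is the discount factor. The shortfall of the state-value function from the best value attainable within the initial feasible region decays at the same rate.

The difficulty is that the region moves. Later policies may leave the initial region, so they are not PI iterates for the problem restricted to it. The proof in [1] attaches a Bellman operator to each region and another to the feasibility function. It establishes their optimality equations, monotonicity and contraction, compares the operators of nested regions, and proves monotonic improvement by separate inductions and limits.

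We avoid this theory by comparing the iterates with one competing policy at a time. Let $D(\pi,\sigma)$ be the largest amount by which a policy $\pi$ is worse than a policy $\sigma$, or zero if it is nowhere worse. We show that an update $\pi\to\pi'$ satisfies

$$D(\pi',\sigma)\le\gamma D(\pi',\pi)+\gamma D(\pi,\sigma).$$

Setting $\sigma=\pi$ forces $D(\pi',\pi)=0$, which is monotonic improvement. What remains of the inequality says that the gap to every competitor shrinks by the factor $\gamma$. For the return, we use competitors that stay in the initial region. Their actions remain available as the region grows, so the growth needs no further analysis. The optimal functions appear only at the end, as pointwise bounds over competitors.

## II. Related Work

### A. Proofs through Bellman optimality operators

The standard proof of the geometric rate of PI first establishes monotonic improvement. It then shows that a PI step is at least as good as a value iteration step, and invokes Bellman's equation and the contraction of the optimality operator [3, Sec. 6.4]. Bhandari and Russo [4, Sec. 3] and Nanda and Chen [5, Theorem B.1] give concise accounts. The corresponding theory for abstract monotone contractions goes back to Denardo [6] and is developed by Bertsekas [7, Ch. 2].

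In safe RL, Yang et al. [1] carry this argument over to changing regions. Theirs is the only earlier proof of the FPI theorem that we know. Li et al. [8] prove convergence of a related scheme with separate safety and task policies, using monotone contractions and state-dependent action sets. The cost of this route is that an optimality theory must be in place before the algorithm can be analyzed.

### B. Proofs through comparison of policies

The closest antecedent of our argument is the analysis of approximate PI by Bertsekas and Tsitsiklis [9, Sec. 6.2]. They bound the largest deterioration between successive policies in terms of itself, and then insert it into a recursion for the distance to the optimum. Hamza and Chen [10] likewise use approximate monotonic improvement in their analysis of actor-critic methods. In these works, the target of the recursion is the optimal value function, whose Bellman equation is taken as known.

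Comparison with an arbitrary policy is also an established idea. It underlies Howard's optimality argument [2] and the performance difference lemma of Kakade and Langford [11]. The constant shift in Eq. (8) below is the device of Blackwell [12].

Our contribution is to combine these ideas for FPI. With the competitor left free, the two estimates of [9] become a single inequality, which needs no optimality theory and remains valid while the region changes.

## III. Problem Formulation

We adopt the setting of [1]. Inequalities, infima and suprema of functions are pointwise. We write $G_+=\max\{G,0\}$ and $\Vert G\Vert_{\mathrm X,\infty}=\max_{x\in\mathrm X}|G(x)|$, which is read as zero if $\mathrm X$ is empty. The subscript $\mathrm X$ is dropped for the whole state space.

### A. Markov decision process with state constraints

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions. We are given dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$, a reward $r:\mathcal X\times\mathcal U\to\mathbb R$, a constraint function $h:\mathcal X\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. A policy $\pi:\mathcal X\to\mathcal U$ generates trajectories $x_{t+1}=f(x_t,\pi(x_t))$ and has the state-value function

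$$V^\pi(x_0)=\sum_{t\ge0}\gamma^t r(x_t,\pi(x_t)).$$

Splitting off the first term gives $V^\pi=T^\pi V^\pi$, where

$$T^\pi V(x)=r(x,\pi(x))+\gamma V(f(x,\pi(x))).$$

### B. Feasible region and feasibility function

The *feasible region* $\mathrm X^\pi$ consists of the states $x_0$ whose trajectory under $\pi$ has $h(x_t)\le0$ for all $t\ge0$. A set $\mathrm X$ is *invariant* under a policy $\sigma$ if $f(x,\sigma(x))\in\mathrm X$ for all $x\in\mathrm X$. Let $\Pi^\pi$ be the set of policies under which $\mathrm X^\pi$ is invariant.

A tail of a safe trajectory is safe, so

$$\pi\in\Pi^\pi.\tag{1}$$

Since $h\le0$ on $\mathrm X^\pi$, any trajectory that stays in $\mathrm X^\pi$ is safe, so

$$\sigma\in\Pi^\pi\implies\mathrm X^\pi\subseteq\mathrm X^\sigma.\tag{2}$$

**Definition III.1 (Feasibility function).** A feasibility function of $\pi$ is a function $F^\pi:\mathcal X\to[0,\infty)$ with zero set $\mathrm X^\pi$, together with an operator $R^\pi$ on $\mathbb R^{\mathcal X}$ such that, for all $F,G\in\mathbb R^{\mathcal X}$:

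- (a) $R^\pi F^\pi=F^\pi$;
- (b) $F\le G$ implies $R^\pi F\le R^\pi G$;
- (c) $\Vert R^\pi F-R^\pi G\Vert_\infty\le\gamma\Vert F-G\Vert_\infty$.

We fix one such pair for every policy. Non-negativity is the standing assumption of [1, Sec. IV-B]. The discounted number of constraint violations is one example, but we assume no particular form of $R^\pi$.

### C. Objective of safe reinforcement learning

The *optimal feasibility function* and the *restricted optimal state-value function* are

$$F^*=\inf_\sigma F^\sigma,\qquad V^*_\pi=\sup_{\sigma\in\Pi^\pi}V^\sigma\quad\text{on }\mathrm X^\pi.\tag{3}$$

We do not presuppose that one policy attains either extremum at all states. The *maximum feasible region* is $\mathrm X^*=\bigcup_\sigma\mathrm X^\sigma$. As there are finitely many policies, it is the zero set of $F^*$.

A policy $\pi$ is *optimal* if $F^\pi=F^*$ and $V^\pi\ge V^\sigma$ on $\mathrm X^*$ for every $\sigma$ with $\mathrm X^\sigma=\mathrm X^*$.

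## IV. Feasible Policy Iteration

### A. Region-wise policy improvement

One iteration of FPI computes $V^\pi$ and $F^\pi$ and replaces $\pi$ by an *update* $\pi'$, defined by two rules. At each $x\notin\mathrm X^\pi$,

$$R^{\pi'}F^\pi(x)\le R^\sigma F^\pi(x)\quad\text{for every policy }\sigma.\tag{4}$$

At each $x\in\mathrm X^\pi$,

$$\pi'(x)\in\operatorname*{arg\,max}_{u:\ f(x,u)\in\mathrm X^\pi}\big\{r(x,u)+\gamma V^\pi(f(x,u))\big\}.\tag{5}$$

Ties may be broken in any way. In [1], the maximum in (5) is written over the actions taken at $x$ by policies in $\Pi^\pi$. These are the same actions: if $f(x,u)\in\mathrm X^\pi$, then changing $\pi$ to $u$ at the single state $x$ gives a member of $\Pi^\pi$.

Rule (5) puts $\pi'$ in $\Pi^\pi$, so (2) gives

$$\mathrm X^\pi\subseteq\mathrm X^{\pi'}.\tag{6}$$

### B. Theoretical analysis

We first name the amounts by which one policy falls behind another in safety and in return.

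**Definition IV.1 (Policy gaps).** For policies $\pi,\sigma$ and a set $\mathrm X\subseteq\mathcal X$, let

$$D(\pi,\sigma)=\Vert(F^\pi-F^\sigma)_+\Vert_\infty,\qquad E_{\mathrm X}(\pi,\sigma)=\Vert(V^\sigma-V^\pi)_+\Vert_{\mathrm X,\infty}.$$

Both guarantees of FPI come from the following lemma.

**Lemma IV.1 (Three-policy inequality).** *Let $\pi'$ be an update of $\pi$, and let $\sigma$ be any policy. Then*

$$D(\pi',\sigma)\le\gamma D(\pi',\pi)+\gamma D(\pi,\sigma).\tag{7a}$$

*If $\mathrm X\subseteq\mathrm X^\pi$ is invariant under $\sigma$, then also*

$$E_{\mathrm X}(\pi',\sigma)\le\gamma E_{\mathrm X^\pi}(\pi',\pi)+\gamma E_{\mathrm X}(\pi,\sigma).\tag{7b}$$

*Proof.* For any policy $\tau$ and functions $F,G$, properties (b) and (c) give

$$R^\tau F\le R^\tau(G+c)\le R^\tau G+\gamma c,\qquad c=\Vert(F-G)_+\Vert_\infty.\tag{8}$$

On $\mathrm X^\pi$, we have $F^{\pi'}=0\le F^\sigma$ by (6). Outside $\mathrm X^\pi$,

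$$
\begin{aligned}
F^{\pi'}-F^\sigma
&\le(R^{\pi'}F^{\pi'}-R^{\pi'}F^\pi)+(R^\sigma F^\pi-R^\sigma F^\sigma)&&\text{(by (a) and (4))}\\
&\le\gamma D(\pi',\pi)+\gamma D(\pi,\sigma).&&\text{(by (8))}
\end{aligned}
$$

This proves (7a).

Now let $x\in\mathrm X$, and put $y=f(x,\pi'(x))\in\mathrm X^\pi$ and $z=f(x,\sigma(x))\in\mathrm X$. Since $z\in\mathrm X^\pi$, the action $\sigma(x)$ is a candidate in (5), so $T^\sigma V^\pi(x)\le T^{\pi'}V^\pi(x)$. Hence

$$
\begin{aligned}
(V^\sigma-V^{\pi'})(x)
&\le(T^{\pi'}V^\pi-T^{\pi'}V^{\pi'})(x)+(T^\sigma V^\sigma-T^\sigma V^\pi)(x)\\
&=\gamma(V^\pi-V^{\pi'})(y)+\gamma(V^\sigma-V^\pi)(z)\\
&\le\gamma E_{\mathrm X^\pi}(\pi',\pi)+\gamma E_{\mathrm X}(\pi,\sigma).
\end{aligned}
$$

This proves (7b). ∎

For the first guarantee, the current policy serves as the competitor.

**Theorem IV.1 (Monotonic improvement).** *If $\pi'$ is an update of $\pi$, then $F^{\pi'}\le F^\pi$ on $\mathcal X$ and $V^{\pi'}\ge V^\pi$ on $\mathrm X^\pi$.*

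*Proof.* Take $\sigma=\pi$ and $\mathrm X=\mathrm X^\pi$ in Lemma IV.1, as (1) allows. Each of the non-negative numbers $D(\pi',\pi)$ and $E_{\mathrm X^\pi}(\pi',\pi)$ is then at most $\gamma$ times itself, so both are zero. ∎

The first terms on the right of (7a) and (7b) therefore vanish. This yields the main theorem, which is Theorem V.2 of [1].

**Theorem IV.2 (Geometric convergence).** *Let $\pi_0$ be any policy, and let $\pi_{k+1}$ be an update of $\pi_k$ for each $k$. Then, for all $k\ge0$,*

$$\Vert F^*-F^{\pi_k}\Vert_\infty\le\gamma^k\Vert F^*-F^{\pi_0}\Vert_\infty,\tag{9a}$$

$$\Vert(V^*_{\pi_0}-V^{\pi_k})_+\Vert_{\mathrm X^{\pi_0},\infty}\le\gamma^k\Vert V^*_{\pi_0}-V^{\pi_0}\Vert_{\mathrm X^{\pi_0},\infty}.\tag{9b}$$

*Proof.* Let $\sigma$ be any policy. By (7a) and Theorem IV.1, $D(\pi_{j+1},\sigma)\le\gamma D(\pi_j,\sigma)$ for all $j$. Since $F^\sigma\ge F^*$,

$$F^{\pi_k}-F^\sigma\le\gamma^kD(\pi_0,\sigma)\le\gamma^k\Vert F^{\pi_0}-F^*\Vert_\infty.$$

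The supremum of the left side over $\sigma$ is $F^{\pi_k}-F^*\ge0$, which proves (9a).

Next let $\mathrm X=\mathrm X^{\pi_0}$ and $\sigma\in\Pi^{\pi_0}$. The set $\mathrm X$ is invariant under $\sigma$, and it lies in every $\mathrm X^{\pi_j}$ by (6). By (7b) and Theorem IV.1, $E_{\mathrm X}(\pi_{j+1},\sigma)\le\gamma E_{\mathrm X}(\pi_j,\sigma)$ for all $j$. Since $V^\sigma\le V^*_{\pi_0}$ on $\mathrm X$,

$$V^\sigma-V^{\pi_k}\le\gamma^kE_{\mathrm X}(\pi_0,\sigma)\le\gamma^k\Vert V^*_{\pi_0}-V^{\pi_0}\Vert_{\mathrm X,\infty}\quad\text{on }\mathrm X.$$

Taking the supremum over $\sigma\in\Pi^{\pi_0}$ proves (9b). ∎

Finite convergence, which is also asserted in [1], follows directly. In particular, the existence of an optimal policy is a consequence of the argument.

**Proposition IV.1 (Finite convergence).** *In Theorem IV.2, $\pi_k$ is optimal for all sufficiently large $k$.*

*Proof.* There are finitely many policies, so the left sides of (9a) and (9b) take finitely many values. They tend to zero and hence are eventually zero. Choose $m$ such that $F^{\pi_k}=F^*$, and thus $\mathrm X^{\pi_k}=\mathrm X^*$, for all $k\ge m$. Applying (9b) to the sequence that starts at $\pi_m$ gives $V^{\pi_k}\ge V^*_{\pi_m}$ on $\mathrm X^*$ for large $k$. By (1), every $\sigma$ with $\mathrm X^\sigma=\mathrm X^*$ lies in $\Pi^{\pi_m}$, so $V^*_{\pi_m}\ge V^\sigma$ on $\mathrm X^*$. ∎

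### C. Comparison with the existing proof

Table I lists the results on which the proof in [1] depends and what takes their place here. The first three rows and the last are also ingredients of the standard proof for unconstrained PI [3]–[5]. Quoting that theory would leave them inside the citation, whereas the argument above quotes no outside result.

**Table I. Ingredients of the two proofs**

| Ingredient in [1] | In this paper |
|---|---|
| Bellman equations for $F^*$ and $V^*_\pi$ (Theorem IV.1 and Lemma V.1 there) | Not needed, since the definitions (3) suffice |
| Monotonicity of the optimality operators (Lemma V.2) | Not needed |
| Contraction of the optimality operators (Lemma V.3) | Not needed |
| Comparison of the operators of nested regions (Lemma V.4) | The action $\sigma(x)$ is a candidate in (5) |
| Monotonic improvement by induction and passage to the limit (Theorem V.1) | The case $\sigma=\pi$ of Lemma IV.1 |

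Fixing a competitor also removes a delicate step. Let $T^*_\pi$ be the restricted optimality operator of [1], equal to $\sup_{\sigma\in\Pi^\pi}T^\sigma$ on $\mathrm X^\pi$. Lemmas V.2 and V.3 of [1] state that it is monotone and contractive on every subset $\mathrm X\subseteq\mathrm X^\pi$, but this requires an invariance assumption. For example, take two safe states $a,b$, zero reward, and a single action that always leads to $b$. Then $T^*_\pi V(a)=\gamma V(b)$, which is not controlled by the values of $V$ on $\mathrm X=\{a\}$.

The proof in [1] uses this monotonicity for $T^*_{\pi_1}$ on $\mathrm X^{\pi_0}$. It can be repaired by applying $T^*_{\pi_0}$ first. In Lemma IV.1 the question does not arise, because each term on the right of (7b) is measured on a set that contains the relevant successor state.

## V. Conclusion

This paper proves the convergence theorem of FPI, for every feasibility function admitted by its original statement, from one inequality among three policies. Monotonic improvement is the case in which the competitor is the current policy. Geometric convergence follows by iterating the inequality and optimizing over the competitor last. The proof uses only the self-consistency equations of individual policies and the two update rules.
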